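# A THREE-QUARTER POWER LAW FOR THE DELETION SENSITIVITY OF NEARLY LINEAR BLACK-BOX TEACHERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much deleting training samples can change a teacher's predictions on the retained data. This discrepancy sets the noise level in a recent unlearning certificate for students distilled from a black-box teacher. If a fraction $q$ of the data is deleted and SGD runs for normalized time $\tau$, uniform stability gives a bound of order $q\tau$, even for convex losses. We consider softmax teachers with linear or nearly linear logits, bounded initial excess loss, and nonincreasing step sizes with a bounded sum of squares. For the last iterate we prove a high-probability bound of order $\min\{q\tau^{3/4},q^{1/2}\tau^{1/4}\}$, plus the size of one SGD step. Logistic regression in three dimensions, started at zero, attains this rate throughout $1\ll\tau\ll q^{-2}$. For $1\ll\tau\le1/q$ and small steps, averaging predictions lowers the worst-case exponent from $3/4$ to $1/2$, whereas averaging weights raises it to $1$, up to a logarithm. The new bound reduces the certificate's noise. For a one-parameter student, small steps and a fixed certification budget, the resulting error is optimal up to a constant among all black-box mechanisms.

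## 1 INTRODUCTION

Certified unlearning asks that a model released after a deletion request be statistically indistinguishable from one trained without the deleted samples. A distilled student makes this difficult, because the samples also act through a teacher that the student's owner may be unable to retrain. Anonymous (2027) address the problem with CKDU, which redistills the student on the retained data and adds Gaussian noise. The noise is proportional to a bound on the *teacher discrepancy*: the total variation distance between the original and retrained teachers' predictions, averaged over the retained inputs.

Their bound comes from the uniform stability of SGD. Let $q$ be the deleted fraction and let $\tau=L^2\sum_t\alpha_t$, where $L$ is the Lipschitz constant and $\alpha_t$ are the step sizes. Even without its nonconvex expansion factors, the argument gives order $q\tau$, and it becomes vacuous at $\tau\approx1/q$. Large $\tau$ is the case of interest, since training moves no log-probability by more than $\tau$.

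Uniform stability itself cannot be improved for convex losses (Zhang et al., 2022). The student, however, sees the teacher only on the retained inputs, and both teachers train on those inputs. Any disagreement there produces a gradient that reduces it. By analogy with least squares, one might expect this effect to give the rate $q\sqrt\tau$.

An example shows why the true rate is larger. Suppose that a fraction $\tau^{-1/2}$ of the retained samples reaches the decision boundary shortly before training ends. A deletion changes the moment at which this happens. Once misclassified, the small group pulls on a weight that it shares with a large part of the data, and training stops before the large group can respond. We show that this produces a discrepancy of order $q\tau^{3/4}$ for $1\ll\tau\le1/q$, and that nothing worse can happen, apart from the effect of a single step.

Under Assumption 4.1, which covers linear heads and sufficiently wide smooth networks, our contributions are the following.

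- We bound the last-iterate discrepancy by order $\min\{q\tau^{3/4},q^{1/2}\tau^{1/4}\}+L^2\alpha_1$, with no dependence on dimension and no strong convexity.
- We match the first term with ordinary logistic regression for $1\ll\tau\ll q^{-2}$. With small steps, the number of deletions that a teacher trained on $n$ samples tolerates is therefore of order $n/\sqrt\tau$, where uniform stability gives $n/\tau$.
- We show that prediction averaging, the last iterate and weight averaging have three different worst-case exponents.
- We recalibrate CKDU and give a lower bound for every black-box mechanism on a one-parameter student.

## 2 RELATED WORKS

Certified unlearning commonly masks a sensitivity bound with noise (Guo et al., 2020). Recent work reduces that noise using properties of the retained set (Heinzler et al., 2026) or of the deleted sample (Benarroch et al., 2026), and obtains nearly optimal rates under strong convexity (Regehr et al., 2026). These results concern single-stage training. We take the distillation setting, the discrepancy measure and the student-side analysis from Anonymous (2027).

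Stability of SGD was established by Hardt et al. (2016), and Zhang et al. (2022) proved the convex bound tight. Better bounds hold on average over the removed sample when the training loss is small (Lei & Ying, 2020; Schliserman & Koren, 2022). We allow an arbitrary forget set and do not require small loss. Our treatment of nearly linear models through weak convexity follows Richards & Kuzborskij (2021), and differentiating in a sample weight is the idea behind influence functions (Koh & Liang, 2017).

For least squares, the gain of $\sqrt\tau$ in passing from parameters to predictions is a classical spectral estimate (Yao et al., 2007). Cross-entropy has a Hessian that changes during training, and we control this change in the spirit of Bach (2010). Babichev & Bach (2018) compare prediction and weight averaging in terms of accuracy. To our knowledge, the exponent $3/4$ and the separation of the three outputs in deletion sensitivity are new.

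## 3 PROBLEM FORMULATION

A dataset $\mathcal D$ of $n$ samples is split into a forget set $\mathcal D_u$ of size $m\ge1$ and a retained set $\mathcal D_r$. Let $q=m/n\le1/2$. The teacher is $f_\phi(x)=\operatorname{softmax}(h(\phi,x))$ on $K$ classes, with cross-entropy loss $\ell$. The original and retrained teachers start from a common point $\phi_1=\phi'_1$ and follow

$$\phi_{t+1}=\phi_t-\alpha_t\nabla\ell(\phi_t;Z_t),\qquad \phi'_{t+1}=\phi'_t-\alpha_t\nabla\ell(\phi'_t;Z'_t),\qquad t=1,\dots,T.$$

We use the coupling of Anonymous (2027). The $Z_t$ are independent and uniform on $\mathcal D$. If $Z_t\in\mathcal D_r$ then $Z'_t=Z_t$, and otherwise $Z'_t$ is a fresh uniform draw from $\mathcal D_r$. The discrepancy between two predictors is

$$\widehat D_{\rm TV}(f,f')=\frac1{|\mathcal D_r|}\sum_{(x,y)\in\mathcal D_r}\tfrac12\|f(x)-f'(x)\|_1 .$$

The student runs $T_S$ gradient steps of sizes $\eta_t$ on $\mathcal D_r$. Its objective is the average of $1-\lambda$ times the cross-entropy plus $\lambda$ times $D_{\rm KL}(\text{teacher}\,\|\,\text{student})$. From a common initialization, the original teacher yields $\widehat w_r\in\mathbb R^{d_S}$ and the retrained teacher yields the reference $w_r^*$. CKDU releases $\widehat w_r+\mathcal N(0,\sigma^2\mathbf I)$.

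We use two results of Anonymous (2027). Their Thm. 5.1 states that if the student objective is $\beta_S$-smooth and the student's logit Jacobian has norm at most $B_J$, then

$$\|\widehat w_r-w_r^*\|\le2\lambda B_JG_{T_S}\widehat D_{\rm TV},\qquad G_{T_S}=\sum_t\eta_t\prod_{j>t}(1+\eta_j\beta_S).\tag{1}$$

Their Thm. 5.5 applies the calibration of Balle & Wang (2018). Suppose that $\|\widehat w_r-w_r^*\|\le\overline\Delta$ with probability at least $1-\gamma$, and that

$$\Phi\Big(\frac{\overline\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\overline\Delta}\Big)-e^\varepsilon\Phi\Big(-\frac{\overline\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\overline\Delta}\Big)\le\delta,\tag{2}$$

where $\Phi$ is the standard normal distribution function. Then the release is $(\varepsilon,\delta+\gamma)$-indistinguishable from $w_r^*+\mathcal N(0,\sigma^2\mathbf I)$, and we call it $(\varepsilon,\delta+\gamma)$-certified.

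## 4 METHODOLOGY

We leave the mechanism unchanged and replace its teacher bound. This requires separating the curvature of the logits from the curvature that the softmax contributes.

**Assumption 4.1 (Teacher side).**

- **(T1) Nearly linear logits.** The logits are twice continuously differentiable in $\phi$. Every difference $h_i-h_l$ has gradient norm at most $L$ and Hessian operator norm at most $\kappa$, where $\kappa\sum_t\alpha_t\le1$.
- **(T2) Step sizes.** The $\alpha_t$ are positive and nonincreasing, and $L^4\sum_t\alpha_t^2\le1$.
- **(T3) Initialization.** On each of $\mathcal D$ and $\mathcal D_r$, the average loss at $\phi_1$ exceeds its infimum by at most $\ell_0$, where $\ell_0\ge\log2$ is fixed.

A linear head on frozen features has $\kappa=0$. A binary network $M^{-1/2}\sum_{j\le M}\pm\tanh\langle\phi^{(j)},x\rangle$ with fixed signs and $\|x\|\le1$ has $L=1$ and $\kappa\le M^{-1/2}$, so it satisfies (T1) when $M\ge\tau^2$. Zero initial logits give $\ell_0=\log K$. Throughout,

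$$\tau=L^2\sum_t\alpha_t,\qquad \psi=\min\{q\tau^{3/4},\,q^{1/2}\tau^{1/4}\}.$$

The first term of $\psi$ is the smaller one when $q\tau\le1$. Constants $C$ depend only on $\ell_0$, while $c>0$ and $\tau_0$ are absolute.

**Upper bound.** In the range $q\tau\le1$, we measure the difference between the two runs in the Fisher metric of the training inputs, which dominates the discrepancy. Its square has time integral of order at most $(q\tau)^2$. Late in training the metric drifts slowly, so a large final value must have persisted for time of order $\sqrt\tau$. The final value is therefore of order at most $q\tau/\tau^{1/4}$.

**Lower bound.** We build the example of Sec. 1 from two slowly trained coordinates, whose difference returns to zero at time $\tau$. We compare two datasets far enough apart for the effect to dominate the SGD noise, and then split the change into single deletion requests.

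## 5 THEORETICAL PRINCIPLES

We begin with the last iterate, which is the teacher that CKDU uses.

**Theorem 5.1 (Last-iterate discrepancy).** *Under Assumption 4.1, for $\tau\ge1$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\widehat D_{\rm TV}(f_{\phi_{T+1}},f_{\phi'_{T+1}})\le C\log^2(e/\gamma)\,(\psi+L^2\alpha_1).\tag{3}$$

*Proof.* See App. A. □

For example, the standard step size $\alpha_t=1/(L^2\sqrt T)$ gives order $\min\{qT^{3/8},q^{1/2}T^{1/8}\}$ whenever $q\ge T^{-7/8}$. The convex stability bound is $qT^{1/2}$. The next result shows that both branches of $\psi$ are necessary, for every admissible schedule.

**Theorem 5.2 (Matching lower bound).** *Fix $n$, $m$ and a schedule satisfying (T2), with $\tau_0\le\tau\le c/q^2$. There are a dataset of $n$ binary-labeled points in $\mathbb R^3$, of norm at most $L$, and a forget set of size $m$ for which logistic regression started at zero satisfies*

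$$\mathbb E\,\widehat D_{\rm TV}(f_{\phi_{T+1}},f_{\phi'_{T+1}})\ge c\psi$$

*under every coupling of the two runs.*

*Proof.* See App. B.2. □

This teacher satisfies Assumption 4.1. In this range the worst-case expected discrepancy is thus $\Theta(\psi)$ whenever $L^2\alpha_1\le\psi$. In that case (3) also bounds the second moment by $C\psi^2$. By the Paley–Zygmund inequality, the lower bound then holds with constant probability under the coupling of Sec. 3.

We next compare two other ways of releasing the same SGD run:

$$f^{\rm ens}=\frac{\sum_t\alpha_tf_{\phi_t}}{\sum_t\alpha_t},\qquad f^{\rm avg}=f_{\bar\phi}\quad\text{with}\quad\bar\phi=\frac{\sum_t\alpha_t\phi_t}{\sum_t\alpha_t}.$$

In each case the retrained teacher is averaged in the same way.

**Theorem 5.3 (Averaged teachers).** *In the setting of Thm. 5.1, the bound (3) holds with $\psi$ replaced by $q\sqrt\tau$ for $f^{\rm ens}$, and by $q\tau$ for $f^{\rm avg}$. In the setting of Thm. 5.2, there is an instance on which $f^{\rm ens}$ has expected discrepancy at least $cq\sqrt\tau$. If also $q\tau\le1$, there is one on which $f^{\rm avg}$ has expected discrepancy at least $cq\tau/\log\tau$.*

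*Proof.* See Apps. A.2 and B.3. □

Table 1: Worst-case expected discrepancy under Assumption 4.1, for large $\tau\le1/q$ and $L^2\alpha_1\le q\sqrt\tau$.

| Released teacher | Order of the discrepancy |
|---|---|
| Averaged predictions | $q\tau^{1/2}$ |
| Last iterate | $q\tau^{3/4}$ |
| Averaged weights | $q\tau$, up to a factor $\log\tau$ |

Finally we return to the student. A *black-box mechanism* receives the data, the forget set, the student algorithm, the schedule, the constants of Assumption 4.1 and the trained teacher's entire prediction function. It does not receive the teacher's architecture or weights.

**Theorem 5.4 (Recalibration and its limit).**

*(a) Assume the conditions of Thm. 5.1 and of (1). Let $\overline\Delta$ be $2\lambda B_JG_{T_S}$ times the right side of (3), and let $\sigma$ be the smallest value satisfying (2). Then CKDU is $(\varepsilon,\delta+\gamma)$-certified. For fixed $\varepsilon,\delta,\gamma,d_S$ and $\ell_0$, its expected distance to $w_r^*$ is $O(\lambda B_JG_{T_S}(\psi+L^2\alpha_1))$.*

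*(b) Assume the conditions of Thm. 5.2 and $B_J^2\sum_t\eta_t\le1$. There are a dataset, a forget set and a convex one-parameter student such that every black-box mechanism, certified or not, has expected distance at least $c\lambda B_JG_{T_S}\psi$ from $w_r^*$ for some teacher satisfying Assumption 4.1.*

*Proof.* See App. C. □

## 6 CONCLUSION

For nearly linear teachers, the retained data correct part of a deletion's effect on their own predictions. This lowers the sensitivity behind CKDU by a power of the training time and, with small steps, extends its useful range from $\tau\approx1/q$ to $\tau\approx1/q^2$. Logistic regression shows that no further worst-case improvement in order is possible for the last iterate. A provider can do better by serving averaged predictions, while serving averaged weights can lose almost the whole gain.

## LIMITATIONS STATEMENT

Assumption 4.1 is stronger than the teacher assumption of Anonymous (2027), and we claim nothing about strongly nonlinear training. We obtain no gain for $\tau\le1$, a range that includes their main experiments. The constants are not optimized, and using (3) in practice requires evaluating $C$. The bounds match only when the one-step term $L^2\alpha_1$ is dominated. Thm. 5.4(b) does not address the optimal dependence on the student's dimension or on the certification budget.

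## APPENDIX

Replacing $\phi$ by $L\phi$, we may assume $L=1$. Then $\sum_t\alpha_t=\tau$, $\sum_t\alpha_t^2\le1$ and $\kappa\le1/\tau$. We write $u=\sqrt\tau$.

## A PROOF OF THE UPPER BOUNDS

### A.1 SETUP AND NOTATION

**Fisher matrix.** For $p=f_\phi(x)$, define

$$g_i=\nabla\log p_i=\sum_lp_l\nabla(h_i-h_l),\qquad I(\phi,x)=\sum_ip_ig_ig_i^\top .$$

Direct differentiation gives $\nabla^2\ell=I+\sum_ip_i\nabla^2(h_i-h_y)$. Hence, by (T1),

$$\|g_i\|\le1,\qquad v^\top Iv=\operatorname{Var}_{i\sim p}\langle\nabla h_i,v\rangle\le\tfrac14\|v\|^2,\qquad\|\nabla^2\ell-I\|\le\kappa.\tag{4}$$

For any average $\bar H$ of loss Hessians we therefore have $\|\mathbf I-\alpha_t\bar H\|\le1+\alpha_t\kappa$. The product of these factors over the whole run is at most $e$.

**Interpolation.** For $s\in[0,1]$, let $\phi_t^s$ be SGD from $\phi_1$ on the losses $(1-s)\ell(\cdot;Z'_t)+s\ell(\cdot;Z_t)$. The endpoints $s=0,1$ are the retrained and original runs. The expected loss is $F_s=\mathbb E_{\nu_s}\ell$, where

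$$\nu_s=(1-s)\operatorname{Unif}(\mathcal D_r)+s\operatorname{Unif}(\mathcal D)\ge\tfrac12\operatorname{Unif}(\mathcal D_r).$$

By (T3), $F_s(\phi_1)-\inf F_s\le\ell_0$. All estimates below are uniform in $s$, and we usually omit $s$. Put

$$v_t=\partial_s\phi_t^s,\qquad\bar I_t=\mathbb E_{x\sim\nu}I(\phi_t,x),\qquad a_t^2=v_t^\top\bar I_tv_t.$$

Since $\sum_i|\partial_sp_i|=\sum_ip_i|\langle g_i,v_t\rangle|$, the Cauchy–Schwarz inequality gives

$$\widehat D_{\rm TV}(f_{\phi_t^1},f_{\phi_t^0})\le\int_0^1a_t\,ds.\tag{5}$$

We also need a strengthened convexity inequality. With $d_i=h_i-h_y$,

$$\ell(\phi)-\ell(z)=D_{\rm KL}(f_z(x)\,\|\,f_\phi(x))+\sum_if_z(x)_i\,\big(d_i(\phi)-d_i(z)\big).$$

Apply Pinsker's inequality to the first term and Taylor's theorem to the second, and average over $\nu$. This gives

$$F(\phi)\ge F(z)+\langle\nabla F(z),\phi-z\rangle-\tfrac\kappa2\|\phi-z\|^2+\widehat D_{\rm TV}(f_\phi,f_z)^2.\tag{6}$$

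**Moment notation.** Write $Y\lesssim_db$ if $\|\max(Y,0)\|_{L^k}\le Ck^db$ for all $k\ge2$. This relation is preserved by sums and by averages with deterministic weights. For nonnegative variables, exponents add under products and halve under square roots. By Markov's inequality with $k=2\log(e/\gamma)$, it implies $Y\le C\log^d(e/\gamma)\,b$ with probability at least $1-\gamma$.

For Euclidean random vectors with $\mathbb E[Y\mid X]=0$ and for $k\ge2$, we use the inequality (see Ricard & Xu, 2016)

$$\|X+Y\|_{L^k}^2\le\|X\|_{L^k}^2+(k-1)\|Y\|_{L^k}^2.\tag{7}$$

In particular, martingale differences with $|M_t|\lesssim_db_t$ satisfy $|\sum_tM_t|\lesssim_{d+1/2}(\sum_tb_t^2)^{1/2}$.

Let $X_t=\mathbf 1[Z_t\in\mathcal D_u]$. For any set $W$ of steps, $\mathbb E\exp(\sum_W\alpha_tX_t/\alpha_1)\le\exp(2q\sum_W\alpha_t/\alpha_1)$, so

$$\sum_W\alpha_tX_t\lesssim_1q\sum_W\alpha_t+\alpha_1.\tag{8}$$

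We write $\mathbb E_t$ for expectation given the samples before step $t$, and set $r=q\tau+\alpha_1$.

### A.2 DISSIPATION AND AVERAGED TEACHERS

Let $V=\max_t\|v_t\|$ and $I_t=(1-s)I(\phi_t,Z'_t)+sI(\phi_t,Z_t)$, so that $\mathbb E_tI_t=\bar I_t$. Differentiating the update in $s$ and using (4) gives

$$\|v_{t+1}-\tilde v_t\|\le\alpha_t(\kappa\|v_t\|+2X_t)=:\epsilon_t,\qquad\text{where }\tilde v_t=v_t-\alpha_tI_tv_t.\tag{9}$$

**Lemma A.1.** *We have $V\lesssim_1r$ and $\sum_{t\le T}\alpha_ta_t^2\lesssim_3r^2$.*

*Proof.* Since $0\preceq\alpha_tI_t\preceq\mathbf I$,

$$\|\tilde v_t\|^2\le\|v_t\|^2-\alpha_tv_t^\top I_tv_t.$$

Together with $v_1=0$ and (9), this gives $V\le2e\sum_t\alpha_tX_t$. Thus $V\lesssim_1r$ and $\sum_t\epsilon_t\lesssim_1r$ by (8).

Next, $\|v_{t+1}\|^2\le\|\tilde v_t\|^2+2V\epsilon_t$. Summing gives

$$\sum_t\alpha_tv_t^\top I_tv_t\le2V\sum_t\epsilon_t\lesssim_2r^2.$$

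The terms $\alpha_t(a_t^2-v_t^\top I_tv_t)$ are martingale differences of size at most $\alpha_tV^2$. Their sum is $\lesssim_{5/2}r^2$, which completes the proof. □

By convexity of total variation and (5), the discrepancy of $f^{\rm ens}$ is at most

$$\int_0^1\Big(\frac1\tau\sum_t\alpha_ta_t^2\Big)^{1/2}ds\lesssim_{3/2}\frac ru\le q\sqrt\tau+\alpha_1.$$

Since $\|\partial_s\bar\phi\|\le V$, the argument for (5) bounds the discrepancy of $f^{\rm avg}$ by $\int_0^1V\,ds\lesssim_1r$. These are the upper bounds in Thm. 5.3.

The bound $\int_0^1V\,ds$ also applies to the last iterate. As $\psi\ge q$, it proves Thm. 5.1 for $\tau\le64$. From now on assume $\tau\ge64$, so that every loss is $1$-smooth by (4).

### A.3 THE END OF TRAINING

Let $W_2$ be the shortest final block of steps whose sizes sum to at least $u$. Let $W_1$ be the shortest such block immediately before $W_2$, and let $W=W_1\cup W_2$. Each block has total size at most $2u$, so the steps before $W$ have total size at least $\tau/2$. By (T2),

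$$\alpha_t\le2/\tau\quad(t\in W),\qquad\sum_W\alpha_t^2\le8/u.\tag{10}$$

Let $z_{t+1}=z_t-\alpha_t\nabla F(z_t)$ be full-batch descent from $z_1=\phi_1$, and put $z=z_{T+1}$. This trajectory is deterministic.

**Lemma A.2.** *We have $\|\nabla F(z)\|\le C/u$ and*

$$\widehat D_{\rm TV}(f_{\phi_{T+1}},f_z)^2+\sum_{W_2}\alpha_t\|\nabla F(\phi_t)\|^2\lesssim_11/u.$$

*Proof.* The descent lemma gives $\sum_t\alpha_t\|\nabla F(z_t)\|^2\le2\ell_0$. Also $\nabla F(z_{t+1})=(\mathbf I-\alpha_t\bar H)\nabla F(z_t)$ for an averaged Hessian $\bar H$. Each gradient norm is therefore at most $e$ times any earlier one. It follows that $\|\nabla F(z_t)\|\le C/u$, and hence $\|z_t-z\|\le C$, for all $t\in W\cup\{T+1\}$.

Write the stochastic gradient as $\Gamma_t=\nabla F(\phi_t)+\xi_t$, where $\|\Gamma_t\|\le1$, $\|\xi_t\|\le2$ and $\mathbb E_t\xi_t=0$. By (7),

$$\|\phi_{t+1}-z_{t+1}\|_{L^k}^2\le(1+\alpha_t\kappa)^2\|\phi_t-z_t\|_{L^k}^2+4(k-1)\alpha_t^2.\tag{11}$$

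Thus $\|\phi_t-z\|\lesssim_{1/2}1$ for $t\in W\cup\{T+1\}$.

Expanding $\|\phi_{t+1}-z\|^2$ and using (6) with base point $\phi_t$ gives

$$2\alpha_t\big(F(\phi_t)-F(z)\big)\le(1+\alpha_t\kappa)\|\phi_t-z\|^2-\|\phi_{t+1}-z\|^2+\alpha_t^2-2\alpha_t\langle\xi_t,\phi_t-z\rangle.$$

The right side, summed over $W_1$, is $\lesssim_11$. So the $\alpha_t$-weighted average of $F(\phi_t)-F(z)$ over $W_1$ is $\lesssim_11/u$.

By smoothness,

$$F(\phi_{j+1})\le F(\phi_j)-\alpha_j\|\nabla F(\phi_j)\|^2-\alpha_j\langle\nabla F(\phi_j),\xi_j\rangle+\alpha_j^2/2.$$

Sum this from $j=t$ to $T$, and take the same weighted average over $t\in W_1$. Step $j$ receives a deterministic weight $\omega_j\in[0,1]$, equal to $1$ on $W_2$. Define

$$S=\sum_W\omega_j\alpha_j\|\nabla F(\phi_j)\|^2,\qquad N=-\sum_W\omega_j\alpha_j\langle\nabla F(\phi_j),\xi_j\rangle.$$

Using (10), we obtain $F(\phi_{T+1})-F(z)+S-N\lesssim_11/u$.

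The $j$th increment of $N$ has size at most $2\omega_j\alpha_j\|\nabla F(\phi_j)\|$. Conditional Hoeffding bounds and $\alpha_j\le2/\tau$ give $\mathbb E\exp\big(\tfrac\tau8(N-S/2)\big)\le1$. Hence $N-S/2\lesssim_11/\tau$, and

$$F(\phi_{T+1})-F(z)+S/2\lesssim_11/u.$$

Finally apply (6) with $\phi=\phi_{T+1}$. Its linear and quadratic terms have absolute value $\lesssim_11/u$, which proves the lemma. □

### A.4 PROOF OF THEOREM 5.1

**The case $q\tau\ge1$.** Here $\psi^2=qu$, and we may assume $qu\le1$. Let $z^0,z^1$ be the full-batch endpoints for $s=0,1$. Since $\|\nabla F_1-\nabla F_0\|\le2q$, we have $\|z^1-z^0\|\le2eq\tau$. Apply (6) to $F_0$ in both directions and add. With Lemma A.2,

$$2\widehat D_{\rm TV}(f_{z^1},f_{z^0})^2\le(C/u+2q)\|z^1-z^0\|+\kappa\|z^1-z^0\|^2\le C(qu+q^2\tau)\le Cqu.$$

By the same lemma, each SGD endpoint has discrepancy $\lesssim_{1/2}u^{-1/2}\le\psi$ from its full-batch endpoint. The triangle inequality finishes this case.

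**The case $q\tau\le1$.** We show that $a_t$ cannot rise quickly. Fix $t$, and write $p=f_{\phi_t}(x)$ and $p^+=f_{\phi_{t+1}}(x)$, with the $g_i$ evaluated at $\phi_t$. By (4),

$$a_{t+1}=\big(\mathbb E_x\operatorname{Var}_{i\sim p^+}\langle\nabla h_i(\phi_{t+1},x),v_{t+1}\rangle\big)^{1/2}.$$

This is a seminorm of the array of inner products, and it is bounded by their largest range over $i$. Replacing $v_{t+1}$ by $\tilde v_t$ therefore costs at most $\epsilon_t$. Replacing $\nabla h_i(\phi_{t+1},x)$ by $\nabla h_i(\phi_t,x)$ then costs at most $\kappa\alpha_t\|v_t\|\le\epsilon_t$. Bounding the variance by the second moment about the $p$-mean gives

$$a_{t+1}\le2\epsilon_t+\Big(\mathbb E_x\sum_ip_i^+\langle g_i,\tilde v_t\rangle^2\Big)^{1/2}.$$

Each $\log p_i$ is $1$-Lipschitz and $1$-smooth, so $\sqrt{p_i^+/p_i}=1-\frac{\alpha_t}2\langle g_i,\Gamma_t\rangle+O(\alpha_t^2)$ with an absolute constant. Define two functions of $(x,i)$:

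$$A=\langle g_i,v_t\rangle,\qquad Y=-\tfrac12\langle g_i,\Gamma_t\rangle A-\langle g_i,I_tv_t\rangle.$$

Let $\langle\cdot,\cdot\rangle_t$ and $|\cdot|_t$ be the $L^2$ inner product and norm for $x\sim\nu$ and $i\sim p$. Then $|A|_t=a_t$, $|Y|_t\le\|v_t\|$, and

$$a_{t+1}\le|A+\alpha_tY|_t+C\alpha_t^2V+2\epsilon_t.\tag{12}$$

The upward drift is controlled by the full gradient, which is small on average late in training:

$$\mathbb E_t\langle A,Y\rangle_t=-\tfrac12\mathbb E_{x,i}\big[\langle g_i,\nabla F(\phi_t)\rangle A^2\big]-\|\bar I_tv_t\|^2\le\|\nabla F(\phi_t)\|\,a_t^2.\tag{13}$$

Put $\rho=r/\sqrt u$ and $b_t=(a_t^2+\rho^2)^{1/2}$. Concavity of the square root gives

$$\big(|A+\alpha_tY|_t^2+\rho^2\big)^{1/2}\le b_t+\frac{\alpha_t\langle A,Y\rangle_t}{b_t}+\frac{\alpha_t^2V^2}{2\rho}.$$

The map $a\mapsto(a^2+\rho^2)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. So (12) and (13) imply

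$$b_{t+1}\le b_t+\alpha_t\|\nabla F(\phi_t)\|a_t+M_t+C\alpha_t^2\big(V^2/\rho+V\big)+2\epsilon_t,$$

where $M_t$ is a martingale difference with $|M_t|\le2\alpha_t\|v_t\|$.

Sum from a starting step in $W_2$ to $T$, and average over the starting step with weights proportional to its size. By Cauchy–Schwarz, for some deterministic $\omega'_t\in[0,1]$,

$$\begin{aligned}b_{T+1}\le{}&\rho+\Big[u^{-1/2}+\Big(\sum_{W_2}\alpha_t\|\nabla F(\phi_t)\|^2\Big)^{1/2}\Big]\Big(\sum_t\alpha_ta_t^2\Big)^{1/2}\\&+\sum_{W_2}\omega'_tM_t+\frac Cu\Big(\frac{V^2}\rho+V\Big)+2\sum_{W_2}\epsilon_t.\end{aligned}$$

The product term is $\lesssim_2\rho$ by Lemmas A.1 and A.2. The martingale is $\lesssim_{3/2}\rho$ by (7) and (10). The next term is $\lesssim_2\rho$ by Lemma A.1. By (8) and (9), the last is $\lesssim_1r/u+qu+\alpha_1\le2\rho+\alpha_1$. Therefore

$$a_{T+1}\lesssim_2\rho+\alpha_1\le q\tau^{3/4}+2\alpha_1.$$

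Integrating over $s$ in (5) completes the proof. □

## B PROOF OF THE LOWER BOUNDS

### B.1 COMMON INGREDIENTS

The teacher assigns probability $\varsigma(\langle x,\phi\rangle)$ to the label $+$, where $\varsigma(a)=1/(1+e^{-a})$. The *mass* of a group of identical samples is its size divided by $n$. Each dataset is filled up to size $n$ with *null* samples, whose feature vector is zero.

**Gradient flow.** Let $\varphi(t)$, $t\in[0,\tau]$, be the gradient flow of the average loss from zero, and let $t_j=\sum_{i<j}\alpha_i$. The flow has speed at most $1$, a gradient step differs from it by at most $\alpha_j^2$, and gradient steps are nonexpansive. Combining these facts with (11), for $\kappa=0$ and $k=2$, gives

$$\mathbb E\|\phi_j-\varphi(t)\|\le4\qquad\text{whenever }|t-t_j|\le1.\tag{14}$$

**Splitting into requests.** For an absolute constant $R_0$, put

$$k=\lceil R_0/(q\tau)\rceil,\qquad R=kq\tau\in[R_0,R_0+q\tau].$$

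We choose $R_0$ large, and then choose $\tau_0$ large and the upper limit on $q^2\tau$ small. This makes $R/u$ and $u/n\le qu$ as small as needed. In particular, all masses below can be chosen as multiples of $1/n$ with total at most $1$.

Given a dataset $\mathcal D^0$, form $\mathcal D^j$ by replacing $jm$ null samples with copies of one *inserted* sample. The inserted mass $Q$ is $0$ in $\mathcal D^0$ and $R/\tau$ in $\mathcal D^k$. Deleting $m$ null samples from $\mathcal D^j$ gives the same dataset as deleting $m$ inserted samples from $\mathcal D^{j+1}$. The triangle inequality now yields the following.

**Lemma B.1.** *Suppose the mean of a real statistic of the trained teacher differs by at least $\Lambda$ between $\mathcal D^0$ and $\mathcal D^k$. Then its mean changes by at least $\Lambda/(2k)$ under one of these $2k$ deletion requests.* □

The statistic will always be the predicted probability on a group that is never deleted. Multiplying the change in its mean by that group's mass bounds the expected discrepancy from below, under every coupling.

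**Two clocks.** Let $\omega=\lfloor n/8\rfloor/n\in[1/16,1/8]$, $\theta_1=1$ and $\theta_2=1/4$. Clock $j$ is a group of mass $\omega$ with label $+$ and feature $\sqrt{\theta_j/\omega}\,e_j/u$. It contributes to $\dot\varphi_j$ the force

$$D_j(\varphi_j)=\frac{\sqrt{\omega\theta_j}}u\,\varsigma\Big(-\sqrt{\theta_j/\omega}\,\frac{\varphi_j}u\Big),\qquad-\frac1{4\tau}\le D_j'\le0.$$

Let $\chi'=\varsigma(-\chi)$ with $\chi(0)=0$, and write $a=t/\tau$. With no other forces, the clocks follow

$$o_j(t)=u\sqrt{\omega/\theta_j}\,\chi(\theta_ja).$$

On $[0,1]$ we have $\chi'\in[1/3,1/2]$ and $-\chi''\in[1/15,1/8]$. The function

$$H(a)=\frac{\chi(a)}{\chi(1)}-\frac{\chi(a/4)}{\chi(1/4)}$$

therefore satisfies $H(0)=H(1)=0$ and $1/30\le-H''\le3/8$. Put $c_1=\chi(1/4)/\chi(1)\in[1/6,3/8]$ and

$$\bar s(t)=c_1o_1(t)-\tfrac12o_2(t)=u\sqrt\omega\,\chi(1/4)H(a).$$

For an absolute constant $c_2>0$, it follows that

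$$c_2u\,a(1-a)\le\bar s(t)\le u(1-a).\tag{15}$$

### B.2 PROOF OF THEOREM 5.2

Set $\epsilon=c_1c_2/24$ and $b=(Ru)^{-1/2}$. Use both clocks and the following groups, all with feature norm at most $1$.

| Group | Mass | Feature | Label |
|---|---|---|---|
| Readout | $2\omega$ | $be_3$ | half $+$, half $-$ |
| Trigger | $\pi\in[\epsilon/(2u),\epsilon/u]$ | $(c_1,-\frac12,\frac12)$ | $+$ |
| Inserted | $Q\in\{0,R/\tau\}$ | $-e_1$ | $+$ |

Write $y=\varphi_3$. The trigger has logit $s=c_1\varphi_1-\varphi_2/2+y/2$. Put $J=\pi\varsigma(-s)$ and $P(t)=\int_0^tJ$. The flow is

$$\begin{aligned}\dot\varphi_1&=D_1(\varphi_1)+c_1J-Q\varsigma(\varphi_1),\\ \dot\varphi_2&=D_2(\varphi_2)-J/2,\\ \dot y&=J/2-\omega b\tanh(by/2).\end{aligned}$$

We have $0\le y\le P/2$. Since $Q<\sqrt\omega/u$, we also have $\varphi_1\ge0$, so $\varsigma(\varphi_1)\in[1/2,1]$.

By variation of constants and the bound on $D_j'$, the difference $\varphi_j-o_j$ is the integral of the non-clock forces against a kernel with values in $[e^{-1/4},1]$. The contributions of $J$ to $s$, including $y/2$, are nonnegative and total at most $(c_1^2+\frac12)P\le P$. As $e^{-1/4}/2\ge1/3$, we obtain

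$$\bar s(t)-c_1Qt\le s(t)\le\bar s(t)+P(t)-c_1Qt/3.\tag{16}$$

We will use $\varsigma(-s)\le e^{-s}$, together with $\int_0^\tau e^{-\zeta ua(1-a)}\,dt\le4u/\zeta$ for $\zeta>0$.

**Without inserted samples.** For $Q=0$, (15) and (16) give $P(\tau)\le4\pi u/c_2\le1$. Thus $y(\tau)\le1$.

**With inserted samples.** Let $Q=R/\tau$. We first show that the trigger is too weak to undo their effect. When $1-a\ge R/(c_2u)$, the lower bound in (16) gives $s\ge c_2ua(1-a)/2$. The remaining time is at most $Ru/c_2$. For $R_0\ge8$,

$$P(\tau)\le\frac{\pi u(8+R)}{c_2}\le\frac{c_1R}{12}.$$

Now consider the final interval of length $c_1Ru/12$. On it, $t\ge\tau/2$ and $\bar s\le c_1R/12$. The upper bound in (16) gives

$$s\le\frac{c_1R}{12}+\frac{c_1R}{12}-\frac{c_1R}6=0.$$

Hence $J\ge\pi/2$ and $\dot y\ge\epsilon/(8u)-b^2y$ on this interval. Its length is at most $1/b^2$, so

$$R\ge y(\tau)\ge e^{-1}\cdot\frac\epsilon{8u}\cdot\frac{c_1Ru}{12}=:c_3R.$$

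**Reading out the difference.** Let $p=\varsigma(\langle be_3,\phi_{T+1}\rangle)$. For both values of $Q$, the flow's readout logit lies in $[0,1]$, where $\varsigma'\ge1/6$. Since $\varsigma$ is $\frac14$-Lipschitz, (14) shows that the two means of $p$ differ by at least

$$b\Big(\frac{c_3R-1}6-2\Big)\ge c\,bR=c\sqrt{kqu}$$

when $R_0$ is large. Also $k\le(1+R_0)\max\{1,1/(q\tau)\}$. Lemma B.1 therefore provides a request for which the original and retrained readout probabilities satisfy

$$|\mathbb Ep-\mathbb Ep'|\ge c\sqrt{qu/k}\ge c'\psi.\tag{17}$$

The readout group has mass at least $1/8$, which proves the theorem. □

### B.3 LOWER BOUNDS IN THEOREM 5.3

**Averaged predictions.** Use only clock 1 and the inserted sample $(-e_1,+)$. As in (16),

$$0\le\varphi_1(t)\le o_1(t)-Qt/3,$$

and $\varphi_1=o_1$ when $Q=0$. The clock's logit $\varphi_1/(u\sqrt\omega)$ stays in $[0,1/2]$, where $\varsigma'\ge1/5$. By (14), the mean prediction of $f^{\rm ens}$ on the clock differs between $Q=0$ and $Q=R/\tau$ by at least

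$$\frac{R/30-2}{u\sqrt\omega}\ge\frac{cR}u=ckq\sqrt\tau.$$

Lemma B.1 gives the claim.

**Averaged weights.** Now $q\tau\le1$, so $R\le R_0+1$. We construct samples that are saturated for a long part of training but lie near the decision boundary of the averaged weights.

The functions $\chi(a)$ and $\chi(a/4)$ are Lipschitz, and they are linearly independent because $H\not\equiv0$. By compactness there is an absolute $c_4\in(0,1)$ with the following property. For every unit vector $d\in\mathbb R^2$, the bound $|\langle d,o(t)\rangle|\ge c_4u$ holds on some interval $\mathcal I_d\subset[0,\tau]$ of length $c_4\tau$. We may also assume that the time average of $o_1$ is at least $c_4u$.

Put $M=(4/c_4)\log\tau$. Use both clocks, the inserted sample $(e_3,+)$, and two *probe* groups with label $+$ and features $(Md/u,\pm\frac12)$. Each probe has mass $\pi\in[c_4/(8M),c_4/(4M)]$. Their common logit component is

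$$s(t)=\frac Mu\big\langle d,(\varphi_1(t),\varphi_2(t))\big\rangle.$$

The probes exert a force of norm at most $2\pi M/u$ on the clock coordinates. The clock flow is nonexpansive, so they displace these coordinates by at most $c_4u/2$. Consequently $|s|\ge2\log\tau$ on $\mathcal I_d$, for both values of $Q$.

For $Q=0$, symmetry gives $y=\varphi_3\equiv0$. The time average of $s$ is positive for $d=e_1$ and negative for $d=-e_1$. By continuity, fix $d$ so that it is zero. The probe with third coordinate $+\frac12$ then has logit $0$ at the time-averaged flow.

For $Q=R/\tau$,

$$\dot y=Q\varsigma(-y)-\frac\pi2\big[\varsigma(s+y/2)-\varsigma(s-y/2)\big],$$

so $0\le y\le R$. On $\mathcal I_d$ the bracket is at most $e^{R/2}\tau^{-2}$. For large $\tau_0$, this gives $\dot y\ge Qe^{-y}/4$ there. Hence $e^y\ge c_4R/8$ on the second half of $\mathcal I_d$.

By nonexpansiveness, the flows for the two values of $Q$ stay within distance $R$. The time average of $s$ is therefore within $MR/u\le1$ of zero. So the same probe's logit at the averaged flow is now at least

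$$B=\frac{c_4}4\log\frac{c_4R_0}8-1.$$

By (14), the probe's logit at $\bar\phi$ differs from its flow value by at most $4$ in mean absolute value. For $Q=0$, its mean probability is at most $\varsigma(4)$, by concavity of $\varsigma$ on $[0,\infty)$. For $Q=R/\tau$, it is at least $\varsigma(B/2)(1-8/B)$ by Markov's inequality. For large $R_0$ these differ by an absolute constant. Lemma B.1 gives an expected discrepancy of at least $c\pi/k\ge c'q\tau/\log\tau$. □

## C PROOF OF THEOREM 5.4

**Part (a).** Combining (1) and (3) gives $\|\widehat w_r-w_r^*\|\le\overline\Delta$ with probability at least $1-\gamma$, so (2) gives the certificate. The expected distance of the release from $w_r^*$ is at most $\mathbb E\|\widehat w_r-w_r^*\|+\sqrt{d_S}\,\sigma$. The first term is bounded by integrating the tail in (3). For the second, $\sigma/\overline\Delta$ depends only on $(\varepsilon,\delta)$.

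**Part (b).** Use the dataset and request from (17). Let the student have logits $(B_Jw\,\mathbf 1[x=be_3],\,0)$ and start at $w=0$. Its objective is convex and smooth with $\beta_S=B_J^2/4$.

Let $\varrho\in[1/8,1]$ be the fraction of readout samples in $\mathcal D_r$, and let $p$ be the teacher's probability on them. The student's update is

$$w_{t+1}=w_t-\eta_t\varrho B_J\Big(\varsigma(B_Jw_t)-\frac{1-\lambda}2-\lambda p\Big).$$

Write $w(p)$ for its output. Differentiating the recursion and using $B_J^2\sum_t\eta_t\le1$ gives

$$w'(p)\ge\tfrac34\varrho\lambda B_J\sum_t\eta_t\ge\tfrac1{16}\lambda B_JG_{T_S}.\tag{18}$$

Suppose a mechanism $\mathcal U$ has expected error at most $\mathcal E$ for every teacher satisfying Assumption 4.1. Let $f$ be any possible trained predictor of the logistic teacher, with readout probability $p$. The teacher with constant logits $h(\phi,x)=\log f(x)$ also satisfies the assumption. It presents the same black box $f$, and retraining leaves it unchanged. Hence $\mathbb E|\mathcal U(f)-w(p)|\le\mathcal E$ for every such $f$.

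For the logistic teacher itself the reference is $w(p')$, so $\mathbb E|\mathcal U(f)-w(p')|\le\mathcal E$, now with $f$ random. The triangle inequality, (17) and (18) give

$$2\mathcal E\ge\mathbb E|w(p)-w(p')|\ge\tfrac1{16}\lambda B_JG_{T_S}\,|\mathbb Ep-\mathbb Ep'|\ge c\lambda B_JG_{T_S}\psi.\qquad\square$$
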